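# Which Equilibria Does Single-Sample Fictitious Play Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computationally Efficient Sampled Fictitious Play (CESFP) replaces the expected utility in Fictitious Play (FP) by a running average of one sampled payoff per round. Like FP, it is known to approach the set of Nash equilibria of a potential game. This paper shows that it does not learn the same equilibria. We consider generic identical-interest games of perfect information, with any number of players and any power-law weights allowed by the known convergence theorem. If every strategy is tried once, then almost surely the outcome is eventually constant and the empirical distribution approaches the set of equilibria that no *two* players can jointly improve. With two players, CESFP therefore reaches the global optimum in finite time, although FP and Sampled FP can be trapped. "Two" cannot be replaced by "three." We also show that the empirical distribution need not converge to a point. In two-player games, once play has settled among payoff-equivalent profiles, we determine its limit set and its limit law. When best replies to abandoned actions are unique, this law is Dirichlet, with parameters that count how often those actions were played.

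## I. Introduction

A learning algorithm for games can serve as a distributed optimizer. The agents are given a common objective, each adapts to the others, and the profile they reach is taken as the solution. The value of such an algorithm depends on which equilibrium it learns.

Fictitious Play (FP) [1] approaches the Nash equilibrium set in games with identical interests [2], but each round requires an expectation over the joint actions of all opponents. Sampled FP [3] estimates this expectation from a growing number of fresh samples. Computationally Efficient Sampled FP (CESFP), due to Swenson, Kar and Xavier [4], draws a single sample and averages it into the previous estimate. They prove that the estimate is consistent, and deduce that CESFP also approaches the equilibrium set.

This suggests that CESFP is just a cheaper way to run FP. However, a consistent estimate need not correctly rank two actions whose expected utilities differ by $O(1/t)$. Such near-ties are unavoidable in sequential decision problems, which are among the intended applications [4], [6]. Two plans that differ only at an unreached contingency have the same payoff, and what is planned there can determine whether a poor equilibrium persists.

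The main contribution of the paper is to show that the estimation rule of CESFP acts as an equilibrium refinement. In a generic decision tree shared among $n$ players, after each strategy has been tried once, CESFP almost surely approaches the equilibria that are immune to joint deviations by pairs (Theorem 2). The same mechanism can keep the empirical distribution moving forever, and we compute its asymptotic law for two players (Theorem 3).

The principal difficulty is that convergence of empirical frequencies does not imply that players stop deviating. We show that, unless deviations stop, their number infinitely often exceeds a power of $t$. A potential argument bounds the same number by a smaller power. The two exponents are separated precisely under the condition $\sum_t\rho(t)^2<\infty$ that [4] imposes on the weights.

Related work on equilibrium selection uses other mechanisms. Best-response dynamics typically reach pure equilibria in generic normal-form potential games [7], a class that excludes the ties considered here. In extensive forms, refinements have been obtained by redefining FP to optimize at every node [8], by mutation and drift [9]–[11], and by deliberate experimentation [12], [13]. The idea that off-path drift destabilizes equilibria comes from [9], [10], and our restriction to pairs recalls the learning one step off the path in [12]. CESFP has no mutations or experimentation: it samples only actions that have already been played. To our knowledge, its equilibrium selection has not been studied.

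Moon [14] shows that exact FP can fail to converge to a point in zero-sum games. The fluctuations found here are caused by sampling, and occur even when FP is eventually constant. Dirichlet occupation laws are known for Markov chains that jump with probability of order $1/t$ [15], [16]. The new point in Theorem 3 is that CESFP generates such a chain by itself.

Section II fixes notation and Section III reviews CESFP. Section IV proves the selection theorem, and Section V derives the limit law. Section VI gives examples and Section VII concludes. Supporting lemmas are proved in the Appendix.

## II. Preliminaries

A finite game $\Gamma$ has players $1,\dots,n$ with $n\ge2$, action sets $Y_i$ and utilities $u_i$. Actions are identified with the vertices of the simplex $\Delta(Y_i)$, and $U_i$ is the mixed extension of $u_i$. For a product set $S=\prod_iS_i$, put $\Delta(S)=\prod_i\Delta(S_i)$. The support of a mixed profile is the product of the supports of its components. The subscript $-jk$ omits players $j$ and $k$.

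The set of Nash equilibria is $NE$, and $d$ is Euclidean distance. Under identical interests we write $u$ and $U$ for the common utility, and define the set of *pairwise optimal* profiles by
$$NE_2=\{p:\ U(p_j',p_k',p_{-jk})\le U(p)\ \text{ for all } j\ne k \text{ and all } p_j',p_k'\}\subseteq NE .$$

### A. Repeated Play

The profile played in round $t$ is $a(t)$, and $q_i(t)=\frac1t\sum_{r\le t}a_i(r)$. Let $L$ be the set of limit points of $q(t)$. Constants in $O(\cdot)$ may be random.

A *plateau* is a nonempty product set $S$ on which every $u_i$ is constant. When a plateau is fixed, we normalize so that $u_i=0$ on $S$ and $|u_i|\le1$. Its *deviations* form the set
$$D=\{(j,b):b\in Y_j\setminus S_j\}.$$
Let $K(t)$ be the total number of deviations played through round $t$, and let $J(t)=K(t+1)-K(t)$. Play *settles in $S$* if $a(t)\in S$ for all large $t$.

### B. Tree Games

A *tree game* is an identical-interest game of perfect information. Each internal node of a finite rooted tree belongs to a player or to chance, chance edges have positive probabilities, and each leaf carries a common payoff. An action of player $i$ is a pure strategy, that is, a choice of edge at each of her nodes. The utility is the expected leaf payoff. A player may move many times along a path.

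The *outcome* $o(y)$ of a pure profile $y$ is the subtree reached with positive probability. Let $S_i(o)$ be the set of strategies of $i$ that follow $o$ at her nodes in $o$. The profiles with outcome $o$ are exactly those in the plateau $S(o)=\prod_iS_i(o)$.

An *exit* from $o$ is an edge that leaves a player's node in $o$ and is not in $o$. If the outcome of $y$ uses the set $X(y)$ of exits, and $u=0$ on $S(o)$, then
$$u(y)=\sum_{e\in X(y)}c_e\,\big(u^e(y)-v_e\big).\tag{1}$$
Here $c_e>0$ is the probability that $o$ reaches the tail of $e$, and $v_e$ is the continuation payoff of $o$ there. The term $u^e(y)$ is the payoff of $y$ in the subgame below $e$.

## III. Computationally Efficient Sampled FP

### A. Algorithm Setup

We use the power-law weights that satisfy the hypotheses of [4].

**A.1.** $\rho(t)=t^{-\gamma}$ with $\frac12<\gamma<1$.

This assumption is in force throughout. Each player has a fixed ordering of her actions, used to break exact ties.

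### B. The Algorithm

*Initialize*

(i) Prescribe an arbitrary *opening* $a(1),\dots,a(t_0)$, and set $\widehat U_i(\cdot,0)=0$. In [4], $t_0=1$.

*Iterate* ($t\ge1$)

(ii) Draw one test action $a^*(t)$ from the product distribution $q(t)$. For all $i$ and $\alpha\in Y_i$, set
$$\widehat U_i(\alpha,t)=(1-\rho(t))\widehat U_i(\alpha,t-1)+\rho(t)\,u_i(\alpha,a^*_{-i}(t)).$$

(iii) If $t\ge t_0$, let $a_i(t+1)$ be the first maximizer of $\widehat U_i(\cdot,t)$.

Let $\mathcal F_t=\sigma(a^*(1),\dots,a^*(t))$. In the estimate at round $t$, the sample from round $r$ has weight $\rho(r)P_{r,t}$, where
$$P_{r,t}=\prod_{l=r+1}^t(1-\rho(l))\le e^{-(t-r)\rho(t)}.\tag{2}$$
The samples through round $r$ have total weight $P_{r,t}$.

### C. Convergence Result

**Theorem 1** ([4], Theorem 2). *In an identical-interest game, $d(q(t),NE)\to0$ almost surely (a.s.).*

A finite opening does not affect this result. The estimates remain consistent (Lemma 2), so the actions are $\epsilon_t$-best replies to $q(t)$ with $\epsilon_t\to0$. In a potential game this implies $d(q(t),NE)\to0$ by [5, Corollary 5].

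### D. Discussion

An action that was played $\nu$ times and then abandoned is drawn in round $t$ with probability $\nu/t$. It is therefore drawn infinitely often, at gaps of order $t$. The estimate forgets on the shorter scale $t^\gamma$, so each such draw outweighs all earlier ones and breaks ties until the next. FP instead weighs abandoned actions in fixed proportions. Two abandoned actions are drawn together only finitely often, which is why the selection stops at pairs.

To exploit this, fix a plateau $S$, a round $T\ge t_0$, and the test actions before round $T$. The *confined process* continues from this history with the maximization in (iii) restricted to $S_i$. Driven by the same random numbers, it coincides with CESFP on the event that $a(t)\in S$ for all $t>T$. There are only countably many starting histories. Hence an almost sure property of all confined processes holds a.s. for CESFP on the event that play settles in $S$.

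## IV. Equilibrium Selection

### A. Setup

**A.2.** $\Gamma$ is a tree game in which distinct outcomes have distinct payoffs.

**A.3.** Every action of every player occurs in the opening.

Assumption A.2 holds for almost every assignment of leaf payoffs, and it is inherited by subgames. Assumption A.3 is a full-support prior. It can be met in $\max_i|Y_i|$ rounds and does not require any particular profile to be tried.

### B. Main Result

**Theorem 2.** *Assume A.1 and A.2.*

*(i) Almost surely, the outcome $o(a(t))$ is constant for all large $t$.*

*(ii) If A.3 also holds, then $d(q(t),NE_2)\to0$ a.s. In particular, if $n=2$, then a.s. $u(a(t))=\max_yu(y)$ for all large $t$.*

*Proof.* (i) By Lemma 3, $NE$ is contained in the union of the disjoint compact sets $\Delta(S(o))$. The increments of $q(t)$ tend to zero, so by Theorem 1, $q(t)$ approaches a single $\Delta(S)$ with $S=S(o)$. Lemma 3 also shows that $S$ is regular in the sense of the Appendix.

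Since $\frac12<\gamma<1$, we can choose
$$1-\gamma<\theta<\theta'<\kappa:=\min\{\gamma,\,2-2\gamma\}.$$
By Lemma 4, if $K(t)\to\infty$, then $K(2t)\ge\lfloor t^{\theta'}\rfloor$ infinitely often. By Lemma 5, $K(t)=O(t^\theta)$. Thus $K(t)$ is bounded, and play settles in $S$.

(ii) Fix $p\in L$. Among the points of $L$ whose support contains that of $p$, choose one whose support $Z\subseteq S$ is maximal under inclusion. Fix a deviation $(j,b)$. It has been played, by A.3.

By Lemma 6 and maximality, for each $s\in Z$ there is a pure profile $y\in Z\cap L$ such that, for every $k\ne j$, the action $y_k$ is a best reply within $S_k$ to $(b,s_{-jk})$. Put $v^+=\max_{s\in Z}u(b,s_{-j})$. Since $Z$ is a product set,
$$\max_{\alpha\in S_k}u(b,\alpha,s_{-jk})=u(b,y_k,s_{-jk})\le v^+\qquad(s\in Z,\ k\ne j).\tag{3}$$

We claim that $v^+\le0$. Take $s$ attaining $v^+$, and let $o^+$ be the outcome of $(b,s_{-j})$. For this $s$, equality holds in (3). By A.2, the profile $(b,y_k,s_{-jk})$ also has outcome $o^+$, so $y_k\in S_k(o^+)$ for every $k\ne j$. Consequently $u(b,y_{-j})=v^+$. But $y\in L\subseteq NE$ and $u(y)=0$, which proves the claim. Thus
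$$u(b,\alpha,s_{-jk})\le0\quad\text{for all }(j,b)\in D,\ k\ne j,\ \alpha\in S_k,\ s\in Z.\tag{4}$$

Suppose that players $j$ and $k$ could jointly improve on $p$. Then $u(y')>0$ for some pure profile $y'$ that agrees, outside $\{j,k\}$, with some $s\in Z$. By (1), some exit $e\in X(y')$ has $u^e(y')>v_e$. This exit belongs to $j$ or $k$, say to $j$.

Obtain $b$ from $s_j$ by taking $e$ and following $y_j'$ below $e$. Obtain $\alpha$ from $s_k$ by following $y_k'$ below $e$. Then $\alpha\in S_k$ and
$$u(b,\alpha,s_{-jk})=c_e(u^e(y')-v_e)>0,$$
contradicting (4). Hence $L\subseteq NE_2$.

When $n=2$, every point of $NE_2$ maximizes $U$, so the final outcome is optimal. ∎

## V. The Limit Law

Let $\Gamma$ be any two-player game, with players $i$ and $j$, and let $S$ be a plateau. Fix integers $\nu_{j,b}\ge0$ for the deviations of both players. Let $A$ be the event that play settles in $S$ and that each deviation $(j,b)$ is played exactly $\nu_{j,b}$ times. Put $D_j^+=\{b:\nu_{j,b}>0\}$.

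For an ordering $\sigma=(b_1,b_2,\dots)$ of $D_j^+$, let $\beta_i(\sigma)$ be the first action in $S_i$ that lexicographically maximizes $(u_i(\cdot,b_1),u_i(\cdot,b_2),\dots)$. Let $R_i$ be the set of all actions $\beta_i(\sigma)$.

Attach to the deviations independent Poisson processes on $\mathbb R$ with rates $\nu_{j,b}$. Let $\sigma_j(x)$ order $D_j^+$ by the last point before $x$, most recent first. Define
$$Q_i=\int_{-\infty}^0e^x\,\beta_i(\sigma_j(x))\,dx\ \in\ \Delta(R_i).\tag{5}$$

**Theorem 3.** *Assume A.1 and $\mathbb P(A)>0$. Conditionally on $A$:*

*(i) $q(t)$ converges in distribution to the independent pair $(Q_1,Q_2)$.*

*(ii) Almost surely, $L=\Delta(R_1)\times\Delta(R_2)$. In particular, $q(t)$ converges if and only if $|R_1|=|R_2|=1$.*

*(iii) Suppose that $D_j^+\neq\emptyset$ and that each $b\in D_j^+$ has a unique best reply $\beta_i(b)$ in $S_i$. Then $Q_i$ is Dirichlet on $R_i$, and the parameter of $\alpha$ is $\sum_{b:\beta_i(b)=\alpha}\nu_{j,b}$.*

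*Proof.* Partition $A$ according to the first round $T\ge t_0$ after which no deviation is played, and according to the history before $T$. It then suffices to treat a confined process conditioned on an arbitrary event of positive probability.

First consider the unconditioned confined process. Say that player $j$ has *mark* $b$ in round $t$ if $a_j^*(t)=b\notin S_j$. From round $T$ on, marks are independent across rounds and players, and mark $b$ has probability $\nu_{j,b}/t$. Each $b\in D_j^+$ thus occurs infinitely often.

Fix $\gamma<\gamma'<1$. The probability that $j$ has a mark in round $r$ and another in $[r-r^{\gamma'},r)$ is $O(r^{\gamma'-2})$, which is summable. By (2), for every sufficiently late mark, in round $r$ say, all earlier marks of $j$ together have weight at most
$$e^{-r^{\gamma'-\gamma}}P_{r,t}=o(\rho(r))\,P_{r,t}.$$

For $\alpha,\alpha'\in S_i$, only marks of $j$ contribute to $\widehat U_i(\alpha,t)-\widehat U_i(\alpha',t)$. For large $t$, the sign of this difference is therefore that of its latest nonzero term. If no $b\in D_j^+$ distinguishes $\alpha$ from $\alpha'$, the difference is zero. Hence, for all large $t$,
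$$a_i(t+1)=\beta_i(\sigma_j^t),\tag{6}$$
where $\sigma_j^t$ orders $D_j^+$ by most recent mark.

(i) By the Poisson limit theorem, the points $\log(r/t)$ at which marks occur converge in law, on bounded intervals, to the Poisson processes above. By (6), $q_i(t)$ is a Riemann sum for (5), up to $o(1)$. The part of (5) below $-h$ has mass $e^{-h}$, and the rest is an a.s. continuous function of finitely many points. This gives convergence in distribution.

The same argument applies given any finite initial history, because later marks are independent of it. Every event can be approximated in probability by events determined by a finite history. The convergence therefore persists after conditioning on any event of positive probability.

(ii) By (6), $L\subseteq\Delta(R_1)\times\Delta(R_2)$. This product is the support of $(Q_1,Q_2)$. Indeed, with positive probability, short bursts of Poisson points install any prescribed finite sequence of orderings, each held for approximately a prescribed time.

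Suppose that an open set meeting this support were visited only finitely often on an event of positive probability. Conditioning on that event would contradict the convergence just proved. A countable base of open sets gives (ii).

(iii) Put $\nu=\sum_b\nu_{j,b}$. Read backward from $0$, the Poisson points of player $j$ have independent exponential gaps of rate $\nu$, and independent labels with law $\nu_{j,b}/\nu$. Thus
$$Q_i=\sum_{m\ge1}V_m\prod_{l<m}(1-V_l)\ \beta_i(b_m),$$
where the $b_m$ are these labels and the $V_m$ are independent $\mathrm{Beta}(1,\nu)$ variables. This is Sethuraman's representation of the stated Dirichlet law [17]. ∎

## VI. Examples

**Example 1 (FP and Sampled FP can be trapped).** Player 1 chooses *Out*, with payoff 3, or *In*. After *In*, player 2 chooses *Stop*, with payoff 1, or *Go*. After *Go*, player 1 chooses *good*, with payoff 4, or *bad*, with payoff $-4$. In a four-round opening, player 1 uses each strategy once, while player 2 plays *Stop* three times and *Go* once. Ties favor *Stop*.

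By Theorem 2, CESFP a.s. earns 4 from some round on. FP earns 3 forever: player 2's advantage from *Go* is $(3-5)/t<0$, and *In* is a best reply only if $q_2(\textit{Go})\ge2/3$.

Sampled FP, with $k_t=\lceil Ct^{c}\rceil$ fresh samples per round and $C,c>0$, earns 3 forever with positive probability. To see this, hold player 1 at *Out* after the opening. Player 2 chooses *Go* only if her sample contains *(In, good)* more often than *(In, bad)*. This happens independently across rounds, with probability at most $1/2$. So with positive probability $q_2(t)(\textit{Go})\le0.6$ for all $t\ge4$. Given such a path, player 1's samples call for *In* independently across rounds, with probability at most $e^{-2k_t/225}$ by Hoeffding's inequality. These bounds are summable and less than 1.

Assumption A.3 cannot simply be dropped. Started from the single profile *(Out, Stop)*, CESFP earns 3 forever.

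If the payoff of *Out* is raised to 5, then *In* is never played after the four-round opening. By Theorem 3, $q_2(t)(\textit{Go})$ is then asymptotically uniform on $[0,1]$.

**Example 2 (pairs cannot be replaced by triples).** Player 1 chooses *Out*, with payoff 2, or *In*. Then player 2 chooses *Out*, with payoff 1, or *In*. Then player 3 chooses *bad*, with payoff 0, or *good*, with payoff 3. The opening is *(Out, Out, bad)* followed by *(In, In, good)*. Ties favor *Out* and *bad*.

Play stays at *(Out, Out, bad)* as long as no test action contains two or more of the second-round actions. This holds forever with probability
$$\prod_{t\ge2}\Big(1-\frac1t\Big)^2\Big(1+\frac2t\Big)=\frac16 .$$
The three players together could improve on this profile. FP reaches the optimum here, with player 3, then 2, then 1 adopting the optimal move. Thus neither algorithm always selects better than the other.

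**Example 3 (no limit under the original initialization).** Consider the common payoff matrix

| | $\ell$ | $r$ | $x$ |
|---|---|---|---|
| $O$ | 4 | 4 | 0 |
| $T$ | 3 | 2 | 0 |
| $B$ | 2 | 3 | 1 |

with $t_0=1$ and $a(1)=(T,x)$. FP is constant from round 3 on.

Under CESFP, neither $x$ nor $T$ is played again, and $a_1(2)=B$. By Lemma 2(a), play settles in $\{O\}\times\{\ell,r\}$. By Theorem 3, $q_2(t)$ a.s. accumulates at every mixture of $\ell$ and $r$. Given that $B$ is played $\nu$ times, $q_2(t)(\ell)$ converges in law to $\mathrm{Beta}(1,\nu)$.

## VII. Conclusions

CESFP keeps testing each abandoned action, one at a time, although its estimation error tends to zero. In generic tree games with a full-support opening, this removes every equilibrium that a pair of players can improve. It can also sustain fluctuations of constant size in the empirical distribution.

The results are asymptotic and give no bound on the time needed to leave a poor equilibrium. We have treated power-law weights and fixed tie-breaking orders. Extending Theorem 2 to imperfect information, where equilibria may randomize on the path of play, remains open.

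## Appendix

**Lemma 1.** *Let $H_t$ be events in $\sigma(\bigcup_t\mathcal F_t)$. Almost surely, if $\limsup_t\mathbb P(H_t\mid\mathcal F_t)>0$, then infinitely many $H_t$ occur.*

*Proof.* For $t\ge T$ we have $\mathbb P(H_t\mid\mathcal F_t)\le\mathbb P(\bigcup_{r\ge T}H_r\mid\mathcal F_t)$. By Lévy's zero–one law, the right side converges to the indicator of the union. ∎

**Lemma 2.** *Let $\kappa=\min\{\gamma,2-2\gamma\}$. The following hold a.s.*

*(a) $\widehat U_i(\alpha,t)-U_i(\alpha,q_{-i}(t))=O(t^{-\kappa/2}\log t)$ for all $i$ and $\alpha$.*

*(b) For a plateau $S$, let $E(t)$ be the largest absolute value of this error over $i$ and $\alpha\in S_i$. Then*
$$\sum_{t<T}E(t)=O\Big(\big(\sqrt{K(T)T^{1-\gamma}}+T^{1-\gamma}\big)\log T+\sum_{t<T}t^{\gamma-1}\big(J(t)+K(t)/t\big)\Big).$$

*Proof.* Put $\mu_r=U_i(\alpha,q_{-i}(r))$, $\xi_r=u_i(\alpha,a^*_{-i}(r))-\mu_r$ and $w_{r,t}=\rho(r)P_{r,t}$. As in [4], split the error as $F_t+G_t$, where
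$$F_t=\sum_{r\le t}w_{r,t}\xi_r,\qquad G_t=-\sum_{r<t}P_{r,t}(\mu_{r+1}-\mu_r).$$
Using (2) and separating the terms with $r\le t/2$, we obtain
$$\max_rw_{r,t}\le C\rho(t),\quad\sum_{r\le t}\frac{w_{r,t}^2}r\le\frac{C\rho(t)}t,\quad\sum_{r<t}\frac{P_{r,t}}r\le Ct^{\gamma-1},\quad\sum_{t>r}P_{r,t}\le Cr^\gamma .$$

(a) The $\xi_r$ are bounded martingale differences, and $\sum_rw_{r,t}^2\le C\rho(t)$. Azuma's inequality and the Borel–Cantelli lemma give $F_t=O(t^{-\gamma/2}\log t)$. Since $|\mu_{r+1}-\mu_r|\le C/r$, we also have $G_t=O(t^{\gamma-1})$.

(b) Let $\alpha\in S_i$. Since $u_i=0$ on $S$, the conditional variance of $\xi_r$ is at most $K(r)/r$. On $\{K(t)=m\}$, the predictable variation of the sum $F_t$ is therefore at most $Cm\rho(t)/t$.

Freedman's inequality [18] states that a martingale with increments bounded by $h$ has absolute value at least $x$ and predictable variation at most $\sigma^2$ with probability at most $2e^{-x^2/(2\sigma^2+2hx)}$. Take $x=12(\sigma+h)\log t$, so that the bound is at most $2t^{-3}$. A union bound over $m\le nt$ and the Borel–Cantelli lemma give
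$$F_t=O\Big(\big(\sqrt{K(t)t^{-1-\gamma}}+t^{-\gamma}\big)\log t\Big).$$
Summing over $t<T$ gives the first term in (b).

At any mixed profile, $|U_i|$ is at most the probability of falling outside $S$. Updating the opponents one at a time therefore gives $|\mu_{r+1}-\mu_r|\le C(J(r)/r+K(r)/r^2)$. Finally, $\sum_{t<T}|G_t|\le C\sum_{r<T}r^\gamma|\mu_{r+1}-\mu_r|$, which gives the second term. ∎

For a plateau $S$ of an identical-interest game, and a distribution $\pi$ on $D$, define
$$\Psi(\pi,p)=\sum_{(j,b)\in D}\pi(j,b)\,U(b,p_{-j}).$$
In the *auxiliary game*, an extra player chooses $\pi$, each player $k$ chooses $p_k\in\Delta(S_k)$, and all receive $\Psi$. Call $S$ *regular* if $D$ is empty or both of the following hold:

(R1) $u(b,s_{-j})\ne0$ for all $(j,b)\in D$ and $s\in S$.

(R2) No equilibrium of the auxiliary game has payoff $0$.

**Lemma 3.** *Under A.2, every Nash equilibrium lies in some $\Delta(S(o))$, and every $S(o)$ is regular.*

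*Proof.* By Kuhn's theorem, an equilibrium has an equivalent representation in behavior strategies. Suppose a player randomizes at a node reached with positive probability, and take a deepest such node. Two edges used there lead to two distinct outcomes of the subgame at that node. These must have equal payoffs, contradicting A.2. So the equilibrium has a single outcome.

Property (R1) follows directly from A.2. For (R2), let $(\pi,p)$ be an equilibrium of the auxiliary game for $S(o)$. For $s\in S(o)$, the set $X(b,s_{-j})$ consists of edges of player $j$ and depends only on $b$. Denote it by $X(b)$.

Fix $(j,b)$ in the support of $\pi$ and $e\in X(b)$. Let $\pi^e$ be $\pi$ conditioned on the deviations that use $e$. Changing a strategy only below $e$ affects neither its exits, nor its membership in $S_k$, nor the other terms of (1). Hence $(\pi^e,p_{-j})$ induces a Nash equilibrium of the subgame below $e$. By the first part, this equilibrium has a single outcome.

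This holds for every $e\in X(b)$, so $(b,p_{-j})$ has a single outcome, and it differs from $o$. Thus $\Psi(\pi,p)=U(b,p_{-j})\ne0$. ∎

In Lemmas 4 and 5, $S$ is a regular plateau of an identical-interest game. Their conclusions hold a.s. on the event $\{d(q(t),\Delta(S))\to0\}$. The symbol $\epsilon_t$ denotes a nonnegative sequence tending to zero, which may change between occurrences. On this event $K(t)=o(t)$. Moreover, Theorem 1 and Lemma 2(a) give, for all $(j,b)\in D$,
$$U(b,q_{-j}(t))\le\epsilon_t,\qquad\text{and}\qquad U(b,q_{-j}(t))\ge-\epsilon_t\ \text{ whenever }a_j(t+1)=b.\tag{7}$$

**Lemma 4.** *Let $0<\theta'<\kappa$. If $K(t)\to\infty$, then $K(2t)\ge\lfloor t^{\theta'}\rfloor$ infinitely often.*

*Proof.* Put $M=M_t=\lfloor t^{\theta'}\rfloor$. For a deviation $(j,b)$ and $\alpha\in Y_j$, define
$$\xi_r(\alpha)=u(\alpha,a^*_{-j}(r))-U(\alpha,q_{-j}(r)),\qquad W_{t,m}(\alpha)=\frac1{\rho(t)\sqrt M}\sum_{r=t+1}^{t+m}\rho(r)\xi_r(\alpha).$$
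Let $H_t$ be the event that $a_j(t+1)=b$ and
$$W_{t,m}(b)-W_{t,m}(\alpha)>1\quad\text{for all }\alpha\in S_j\text{ and }M\le m\le2M .$$

Fix a sample path on which $(j,b)$ is played infinitely often. Choose a sequence of times $t$ with $a_j(t+1)=b$, along which $q(t)\to p\in\Delta(S)$. By (7), $U(b,p_{-j})=0$.

Condition on the history through each of these times. Uniformly over $t<r\le t+2M$ and over all continuations, $q(r)\to p$ and $\rho(r)/\rho(t)\to1$. The conditional variance of $\xi_r(b)$ therefore tends uniformly to
$$\sigma^2=\sum_{s\in S}p(s)\,u(b,s_{-j})^2,$$
which is positive by (R1). For $\alpha\in S_j$, the conditional variance of $\xi_r(\alpha)$ tends uniformly to $0$.

A martingale array with uniformly vanishing increments, whose predictable variation converges to $\sigma^2x$, converges in law to $\sigma\mathcal B(x)$, where $\mathcal B$ is Brownian motion [19, Theorem 7.1.4]. This applies to $W_{t,\lfloor xM\rfloor}(b)$ for $0\le x\le2$. For $\alpha\in S_j$, Doob's inequality gives $\max_{m\le2M}|W_{t,m}(\alpha)|\to0$ in probability. Along the chosen sequence, therefore,
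$$\liminf\mathbb P(H_t\mid\mathcal F_t)\ge\mathbb P\Big(\min_{1\le x\le2}\sigma\mathcal B(x)>1\Big)>0 .$$
By Lemma 1, $H_t$ occurs infinitely often.

For every $\alpha\in Y_j$ and $m\le2M$, the update rule and Lemma 2(a) give
$$\widehat U_j(\alpha,t+m)-\widehat U_j(\alpha,t)=\rho(t)\sqrt M\,\Big(W_{t,m}(\alpha)+O\big(\sqrt M\,t^{-\kappa/2}\log t\big)\Big).$$
The error term tends to zero because $\theta'<\kappa$. On $H_t$, the action $b$ maximizes $\widehat U_j(\cdot,t)$. For large $t$, it therefore strictly beats every $\alpha\in S_j$ at all times $t+m$ with $M\le m\le2M$. Player $j$ deviates after each of these times, so $K(2t)\ge M$. ∎

**Lemma 5.** *For every $\theta\in(1-\gamma,1)$, $K(t)=O(t^\theta)$.*

*Proof.* Suppose not.

*Step 1: choice of scales.* We use the classical device of Pólya peaks. The sequence $x_l=K(2^l)2^{-l\theta}$ is unbounded, so it has infinitely many record indices, meaning indices with $x_l=\max_{l'\le l}x_{l'}$. If every large record satisfied $x_{l+1}>4x_l$, then $x_l$ would eventually grow at least as fast as $4^l$. This contradicts $K(t)\le nt$.

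Hence infinitely many records satisfy $x_{l+1}\le4x_l$. Let $T=2^l$ run through them, and write $K_*=K(T)$. Then
$$K_*/T^\theta\to\infty,\qquad K(t)\le8K_*(t/T)^\theta\quad(t\le2T).$$
It follows that $\sum_{t<2T}(J(t)+K(t)/t)=O(K_*)$. Since $K_*\to\infty$ and $\theta>1-\gamma$, Lemma 2(b) gives
$$\sum_{t<2T}\Big(E(t)+\epsilon_t\big(J(t)+K(t)/t\big)\Big)=o(K_*).\tag{8}$$

*Step 2: a potential inequality.* Consider rounds $t\ge t_0$ with $K(t)>0$. Let $\pi(t)$ be the empirical distribution of the deviations played so far. Define
$$\Psi_t=\Psi(\pi(t),q(t)),\qquad V(t)=K(t)\Psi_t,\qquad g_t=\sum_k\Big[\max_{\alpha\in S_k}\psi_k(\alpha)-\Psi_t\Big],$$
where $\psi_k(\alpha)=\Psi(\pi(t),\alpha,q_{-k}(t))$. We claim that
$$V(t+1)-V(t)\ge\frac{K(t)}{t+1}\,g_t-2nE(t)-\epsilon_t\Big(J(t)+\frac{K(t)}t\Big).\tag{9}$$

By (7), the deviations newly played in round $t+1$ contribute at least $-\epsilon_tJ(t)$ to the left side. Since $\Psi$ is affine in each $p_k$, the earlier deviations contribute
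$$\frac{K(t)}{t+1}\sum_k\big[\psi_k(a_k(t+1))-\Psi_t\big]+O\big(K(t)/t^2\big).$$

To compare this with $g_t$, expand the expected utility according to which opponents deviate. Profiles with no deviator contribute zero, and two or more deviators occur with probability $O(K(t)^2/t^2)$. So for $\alpha,\alpha'\in S_k$,
$$U(\alpha,q_{-k}(t))-U(\alpha',q_{-k}(t))=\frac{K(t)}t\big[\psi_k(\alpha)-\psi_k(\alpha')\big]+O\big(K(t)^2/t^2\big).$$
If $a_k(t+1)\in S_k$, then this action maximizes the estimate over $S_k$, and therefore
$$\frac{K(t)}{t+1}\Big[\max_{S_k}\psi_k-\psi_k(a_k(t+1))\Big]\le2E(t)+\epsilon_t\frac{K(t)}t .$$
Otherwise $J(t)\ge1$, and the left side is at most $2K(t)/t\le\epsilon_tJ(t)$. This proves (9).

*Step 3: contradiction.* At every limit point $(\pi,p)$ of $(\pi(t),q(t))$, we have $p\in\Delta(S)$ and $U(b,p_{-j})\le0$ for all deviations. So the corresponding limits satisfy $g\ge0$ and $\Psi\le0$. If both were zero, $(\pi,p)$ would be an equilibrium of the auxiliary game with payoff $0$, contrary to (R2). By compactness, there is $\delta>0$ such that, for large $t$,
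$$g_t\ge-\epsilon_t,\qquad\Psi_t\le\epsilon_t,\qquad g_t\ge\delta+\Psi_t .$$

Sum (9) from a fixed round, using (8) and $g_t\ge-\epsilon_t$. This gives $V(t)\ge-o(K_*)$, uniformly for $T\le t\le2T$. On this interval, it follows that
$$K(t)g_t\ge\delta K(t)+V(t)\ge(\delta-o(1))K_* .$$
Summing (9) again, now over $T\le t<2T$, gives $V(2T)\ge(\delta\log2-o(1))K_*$. But $V(2T)\le\epsilon_{2T}K(2T)=o(K_*)$, a contradiction. ∎

**Lemma 6.** *Let $S$ be a plateau of any game. The following holds a.s. on the event that play settles in $S$. For every $p\in L$, every $s$ in the support of $p$, and every deviation $(j,b)$ that has been played, there are a pure profile $y\in L$ and a point $p'\in L$ such that:*

*(a) $y_k$ maximizes $u_k(\cdot,b,s_{-jk})$ over $S_k$, for every $k\ne j$;*

*(b) the support of $p'$ contains both $y$ and the support of $p$.*

*Proof.* It suffices to consider a confined process, in which $K(t)=K$ is constant. Call round $r$ *quiet* if $a^*(r)\in S$. Given the past, this has probability at least $1-K/r$. A quiet round multiplies all differences between estimates within $S_i$ by $1-\rho(r)>0$, so it leaves the actions unchanged.

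Fix a product set $Z\subseteq S$, a profile $s\in Z$, a played deviation $(j,b)$, a rational $\eta>0$ and an integer $m\ge3$. Let $H_t$ be the event that:

- $q_i(t)(\alpha)\ge\eta$ for all $i$ and $\alpha\in Z_i$;
- exactly one round $r\in(t,mt]$ is not quiet;
- this round satisfies $3t/2<r\le2t$ and $a^*(r)=(b,s_{-j})$.

Under the first condition, $q_i(r)(s_i)\ge\eta/2$ and $q_j(r)(b)\ge1/r$ for $t<r\le2t$. For large $t$, that condition therefore implies
$$\mathbb P(H_t\mid\mathcal F_t)\ge\Big(\frac\eta2\Big)^{n-1}\sum_{3t/2<r\le2t}\frac1r\ \prod_{t<l\le mt}\Big(1-\frac Kl\Big).$$
The right side tends to $(\eta/2)^{n-1}m^{-K}\log(4/3)>0$. By Lemma 1, a.s. for all of these countably many choices, $H_t$ occurs infinitely often whenever the first condition does.

Now take $Z$ to be the support of $p$, and take $\eta$ smaller than every positive coordinate of $p$. On $H_t$, for $k\ne j$ and $\alpha,\alpha'\in S_k$, the bound (2) gives
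$$\widehat U_k(\alpha,r)-\widehat U_k(\alpha',r)=\rho(r)\big[u_k(\alpha,b,s_{-jk})-u_k(\alpha',b,s_{-jk})\big]+O\big(e^{-t^{1-\gamma}/4}\big).$$
For large $t$, the profile $y=a(r+1)$ thus satisfies (a). It is played in every round of $(2t,mt]$.

For each $m$, choose such a time $t_m\ge m$, and pass to a subsequence along which $y$ is the same. Then $q(mt_m)\to y$, so $y\in L$. Any limit point $p'$ of $q(3t_m)$ gives mass at least $\eta/3$ to each action in $Z_i$ and at least $1/3$ to $y_i$. This proves (b). ∎
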